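# A Classification of Stable Equivariant Dependence Measures for Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairs of random curves $(X,Y)$ are measured with noise at no more than $p$ and $q$ times per subject, the times being independent of the curves. We ask which features of their joint law can be estimated consistently for all laws with Lipschitz paths and enough moments. We consider features that are continuous in a Wasserstein metric and equivariant under sign changes of the coefficients in one trigonometric basis. Equivariance holds for everything defined through the $L_2$ inner product. Suppose that the times have a joint density bounded away from zero, that the errors have four moments, and that the error variance is known for a curve measured only once. Then such a feature is estimable if and only if it is a function of the mixed moments of order at most $p$ in $(X,\|X\|^2)$ and at most $q$ in $(Y,\|Y\|^2)$. However large $p$ and $q$ are, an estimable equivariant feature that is continuous in mean square depends only on means and covariances, and one that is weakly continuous is constant. With one measurement per curve and Gaussian errors of unknown variance, a continuous measure that does not increase under affine contractions is estimable exactly when it is a function of the functional singular values. We also show that the data need not determine the sign of Kendall's tau between the first singular components.

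*Key words and phrases:* dynamical correlation, equivariance, functional correlation, functional equation, identifiability, longitudinal data, robustness, singular component

## 1. Introduction

For fully observed pairs of curves there are many measures of dependence. They include canonical correlation (Leurgans *et al.*, 1993), dynamical correlation (Dubin and Müller, 2005) and distance covariance (Székely *et al.*, 2007; Lyons, 2013). Longitudinal studies, however, record only a few noisy values of each curve. Yang, Müller and Stadtmüller (2011) looked for a measure that is stable and can be estimated from such data. Their solution, functional singular component analysis (FSCA), uses the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the cross-covariance operator and the correlation $\rho_1$ of the first pair of singular components.

Their work raises the question of what else could have been used. The other measures might lack sparse-data estimators only because none has been found, or because none exists. The literature on sparse designs gives increasingly precise results for means, covariances and their spectra (Yao *et al.*, 2005; Hall *et al.*, 2006; Yan and Yao, 2026), but does not say whether these targets exhaust what is possible.

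The data involve only the joint distributions of $p$ values of $X$ and $q$ values of $Y$. Zhu and Wang (2023), the closest work known to us, explain the resulting difficulty for two-sample testing and turn to pointwise marginal distributions instead. This observation does not answer our question, because those distributions contain a great deal of nonlinear information, including moments of every order and rank correlations at fixed times. We show that a mild symmetry requirement makes almost all of this information unusable.

The requirement is that a feature respect sign changes of the coefficients in a single trigonometric basis. For continuous features with this symmetry, and a bounded number of measurements, we obtain the following results. The design conditions are listed in the Appendix.

1. Consistent estimation is possible exactly for functions of an explicit finite list of moment tensors, which we call lifted moments (Theorems 1 and 2). The feature may be an arbitrary nonlinear function of the law, with values in any metric space.
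2. If the feature is continuous in mean square, only means and covariances remain. If it is weakly continuous, which is the basic robustness requirement of Hampel (1971), nothing remains.
3. With one measurement per curve and unknown Gaussian error variances, monotonicity under affine contractions leaves only functions of the singular values. A maximum rule for independent components then leaves only functions of $\sigma_1$ (Theorem 3).

The third result is in the axiomatic tradition of Rényi (1959) and Móri and Székely (2019), with estimability as one of the axioms. Theorem 4, which needs neither symmetry nor continuity of a feature, concerns the law of the singular components. We know of no earlier classification of this kind.

The main proof joins two laws by a chain of small perturbations, each of which becomes invisible in the data after a sign change. Chains of moves that preserve margins are familiar from Diaconis and Sturmfels (1998). By duality, the obstructions to such a chain solve a functional equation, and solving it is the central step. For $p=1$ and the full orthogonal group, the equation is essentially that of orthogonal additivity (Sundaresan, 1972; Gudder and Strawther, 1975). Here $p$ is arbitrary and only sign changes are available. Other borrowed ideas are credited where they are used.

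Section 2 defines features and lifted moments, and Section 3 constructs estimators. The theorems are stated in Section 4 and applied in Section 5. Section 6 discusses their scope. Assumptions and proofs are in the Appendix.

## 2. Equivariant Features and Lifted Moments

Let $H=L_2[0,1]$. Fix integers $p,q\ge1$ and a number $r\ge2(p+q)$, which may be as large as one likes. Let $\mathcal P$ be the set of laws of $(X,Y)$ on $H\times H$ with $E(\|X\|+\|Y\|)^r<\infty$. A *feature* is a map $\theta$ from $\mathcal P$ to a metric space.

Write $\mu_X,\mu_Y$ for the means and $C_{XX},C_{YY},C_{XY}$ for the covariances. The singular value decomposition and the singular components are
$$C_{XY}=\sum_k\sigma_k\,\phi_k\otimes\psi_k,\qquad \zeta_k=\langle X-\mu_X,\phi_k\rangle,\qquad \xi_k=\langle Y-\mu_Y,\psi_k\rangle .$$
The functional correlation is $\rho_1=\operatorname{corr}(\zeta_1,\xi_1)$.

For $0\le\kappa\le r$, say that $P_n$ *$\kappa$-converges* to $P$ if it converges weakly and $E(\|X\|+\|Y\|)^\kappa$ converges to its value under $P$. This notion is metrizable. It is weak convergence for $\kappa=0$, and convergence in the Wasserstein metric of order $\kappa$ for $\kappa\ge1$. A feature is *$\kappa$-stable at $P$* if it is continuous at $P$ for this convergence, and *$\kappa$-stable* if this holds at every $P\in\mathcal P$. The requirement weakens as $\kappa$ grows. The case $\kappa=2$ is continuity under perturbations of the curves that are small in mean square.

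Let $u_1,u_2,\dots$ be the cosine, sine or Fourier orthonormal basis of $H$. Any one of these may be chosen. Put
$$\Gamma_kx=x-2\langle x,u_k\rangle u_k,$$
and let $\mathcal G$ be the group of finite products of the $\Gamma_k$. For $g\in\mathcal G$, let $gP$ be the law of $(gX,gY)$. We call $\theta$ *equivariant* if
$$\theta(P)=\theta(Q)\quad\Longrightarrow\quad\theta(gP)=\theta(gQ)\ \text{ for all } g\in\mathcal G. \tag{1}$$

Condition (1) covers invariant quantities such as $\sigma_k$ and $\rho_1$, and objects that transform along with the curves, such as $C_{XY}$. It holds for every feature defined through the inner product. It continues to hold if the definition also uses operators that are diagonal in the basis. For the cosine basis these include truncation of the expansion, removal of the time average, and the roughness penalty $\int x'(s)^2ds$.

The *lifted moments* of order $(p,q)$ are the tensors
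$$M_{abcd}(P)=E\big[\|X\|^{2a}\|Y\|^{2c}\,X^{\otimes b}\otimes Y^{\otimes d}\big],\qquad a+b\le p,\quad c+d\le q, \tag{2}$$
where $a,b,c,d$ are nonnegative integers. We view $M_{abcd}$ as an element of $L_2([0,1]^{b+d})$ and call $2a+b+2c+d$ its *degree*. The whole collection is denoted by $M(P)$, with the norm of the direct sum. A squared norm counts as one factor in the order but as two in the degree.

Let $\|x\|_{\rm Lip}$ be the supremum of $|x|$ plus its Lipschitz constant. Our model class is
$$\mathcal L=\{P:\operatorname{pen}(P)<\infty\},\qquad \operatorname{pen}(P)=E(\|X\|_{\rm Lip}+\|Y\|_{\rm Lip})^{2r}.$$
It contains the class $\mathcal D$ of finitely supported laws on pairs of $C^\infty$ curves.

For $P,Q\in\mathcal L$, write $P\approx Q$ if
$$(X(s_1),\dots,X(s_p),Y(t_1),\dots,Y(t_q))$$
has the same law under $P$ and $Q$ for every choice of times. A feature is *identifiable* on a class if $P\approx Q$ implies $\theta(P)=\theta(Q)$ within that class. Fubini's theorem gives the following representation.

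**Proposition.** *For $P\in\mathcal L$,*
$$M_{abcd}(s_1,\dots,s_b,t_1,\dots,t_d)=\int E\Big[\prod_{l=1}^{b}X(s_l)\prod_{l=b+1}^{a+b}X(s_l)^2\prod_{j=1}^{d}Y(t_j)\prod_{j=d+1}^{c+d}Y(t_j)^2\Big], \tag{3}$$
*where the integral is over the remaining time variables. In particular, $P\approx Q$ implies $M(P)=M(Q)$.*

## 3. Estimation Methods

### 3.1 The observations

For subject $i=1,\dots,n$ we record the times $S_{il},T_{ij}$ and the values
$$U_{il}=X_i(S_{il})+\varepsilon_{il},\quad l\le L_i,\qquad V_{ij}=Y_i(T_{ij})+\epsilon_{ij},\quad j\le R_i .$$
Here $L_i\le p$ and $R_i\le q$, and the errors have variances $\tau_X^2$ and $\tau_Y^2$. A subject is *complete* if $L_i=p$ and $R_i=q$. A feature is *estimable* if some sequence of estimators converges in probability to $\theta(P)$ for every $P\in\mathcal L$.

### 3.2 Estimating the lifted moments

Put $h=1/\lceil n^{1/(p+q+2)}\rceil$. If $p\ge2$, let $\hat\tau_X^2$ be the average of $(U_{i1}-U_{i2})^2/2$ over the complete subjects with $|S_{i1}-S_{i2}|\le h$. If $p=1$, use the known value. Define $\hat\tau_Y^2$ in the same way. Empty averages are set to zero.

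For each complete subject, form
$$\prod_{l=1}^{b}U_{il}\prod_{l=b+1}^{a+b}(U_{il}^2-\hat\tau_X^2)\prod_{j=1}^{d}V_{ij}\prod_{j=d+1}^{c+d}(V_{ij}^2-\hat\tau_Y^2). \tag{4}$$
Partition $[0,1]^{p+q}$ into cubes of side $h$, and average (4) over the subjects whose times fall in each cube. Integrating this step function over all variables except $s_1,\dots,s_b,t_1,\dots,t_d$ gives $\hat M_{abcd}$.

### 3.3 Estimating a general feature

For each positive integer $k$, fix a countable subset of $\{Q:\operatorname{pen}(Q)\le k\}$ that is dense for $r$-convergence, and enumerate the union of these subsets. Let $\hat P$ be the first law in the list at which
$$(\log n)\,\|M(Q)-\hat M\|+\operatorname{pen}(Q) \tag{5}$$
is within 1 of its infimum over the list. We estimate $\theta(P)$ by $\theta(\hat P)$. This construction serves to prove existence. When $\theta$ is an explicit continuous function of $M$, one can substitute $\hat M$ directly.

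## 4. Asymptotic Properties

The main result describes what an equivariant feature can retain when the number of subjects is unlimited. Continuity is needed only at the two laws being compared.

**Theorem 1.** *Let $\theta$ be equivariant and identifiable on $\mathcal D$, and let $0\le\kappa\le r$. Suppose that $P,Q\in\mathcal P$ agree in all lifted moments (2) of degree at most $\kappa$, and that $\theta$ is $\kappa$-stable at $P$ and at $Q$. Then $\theta(P)=\theta(Q)$.*

Together with the estimator of Section 3, this gives the classification.

**Theorem 2.** *Assume (A1)–(A3) in the Appendix. Let $\theta$ be equivariant and $\kappa$-stable for some $\kappa\in[0,r]$. The following are equivalent:*

*(i) $\theta$ is estimable;*

*(ii) $\theta$ is identifiable on $\mathcal D$;*

*(iii) $\theta$ is a function of the lifted moments (2) of degree at most $\kappa$.*

*When they hold, $\theta(\hat P)\to\theta(P)$ in probability for every $P\in\mathcal L$. The implications (i)⇒(ii)⇒(iii) need only (A1), and so also hold for noiseless data.*

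The cases $\kappa=0$ and $\kappa=2$ give conclusions that do not change as $p$ and $q$ increase.

**Corollary.** *Assume (A1)–(A3), and let $\theta$ be equivariant.*

*(a) If $\theta$ is weakly continuous, it is estimable only if it is constant.*

*(b) If $\theta$ is 2-stable and $p,q\ge2$, it is estimable if and only if it is a function of $(\mu_X,\mu_Y,C_{XX},C_{YY},C_{XY})$.*

In case (b), an estimable feature has the same value at $P$ as at the Gaussian law with the same means and covariances. If it vanishes under independence, it therefore vanishes whenever $\sigma_1=0$.

We next characterize the singular values. Let $\Delta$ be a real feature, written $\Delta(X,Y)$. A natural requirement for a measure of covariance type is that shifting, projecting or shrinking the curves cannot increase it:
$$\Delta(AX+x_0,\,A'Y+y_0)\le\Delta(X,Y) \tag{6}$$
for all $x_0,y_0\in H$ and all linear operators $A,A'$ of norm at most 1. We say that $\Delta$ obeys the *maximum rule* if
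$$\Delta(X+X',Y+Y')=\max\{\Delta(X,Y),\Delta(X',Y')\}$$
whenever the two pairs are independent, $X$ and $X'$ take values in orthogonal subspaces, and so do $Y$ and $Y'$.

**Theorem 3.** *Let $p=q=1$, assume (A1) and (A2), and let the two errors be independent centered Gaussian variables with unknown positive variances. Let $\Delta$ be $r$-stable and satisfy (6). There is an estimator of $\Delta$ that is consistent for all $P\in\mathcal L$ and all error variances if and only if*
$$\Delta=F(\sigma_1,\sigma_2,\dots)$$
*for some function $F$. In that case $F$ is nondecreasing. If $\Delta$ also obeys the maximum rule, it is a function of $\sigma_1$ alone.*

The feature $\sigma_1$ has all these properties. Up to a constant factor, it is thus the only such measure with $\Delta(cX,Y)=c\,\Delta(X,Y)$ for $c>0$.

The last result concerns the singular components. By the Proposition, their mixed moments of order at most $(p,q)$ are identified once the singular functions are fixed. The expansion in Yang *et al.* (2011, equation (12)) also contains residual processes, which leave the cross-covariance unchanged. These residuals can conceal any smooth, compactly supported change in the density of the components that preserves those moments.

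**Theorem 4.** *Let $\phi_1,\dots,\phi_K$ and $\psi_1,\dots,\psi_K$ be orthonormal systems of Lipschitz functions. Let $f_0,f_1$ be positive continuous densities of $(\zeta,\xi)\in\mathbb R^K\times\mathbb R^K$, with finite moments of order $2r$ and with $f_1-f_0\in C_c^\infty$. Suppose that they have the same moments $E(\zeta^\alpha\xi^\beta)$ for $|\alpha|\le p$ and $|\beta|\le q$, and that*
$$E\zeta=E\xi=0,\qquad E(\zeta\xi^{\rm T})=\operatorname{diag}(\sigma_1,\dots,\sigma_K),\qquad \sigma_1>\dots>\sigma_K>0 .$$
*Then there are laws $P_0\approx P_1$ in $\mathcal L$, both with $C_{XY}=\sum_{k\le K}\sigma_k\phi_k\otimes\psi_k$, whose singular components have densities $f_0$ and $f_1$ respectively.*

## 5. Applications

Throughout this section we assume (A1).

### 5.1 Measures designed for dense data

Let $X^\circ$ and $Y^\circ$ be the centered curves with their time averages removed. Dynamical correlation with uniform weight is
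$$E\big\langle X^\circ/\|X^\circ\|,\;Y^\circ/\|Y^\circ\|\big\rangle,$$
with $0/0=0$. It is invariant under sign changes in the cosine basis, and it is 1-stable wherever $X^\circ$ and $Y^\circ$ are almost surely nonzero. For such a centered $X$, the pairs $(X,X)$ and $(X,-X)$ have the same moments of degree at most 1, but their dynamical correlations are $1$ and $-1$. By Theorem 1, dynamical correlation is not estimable for any $p,q$.

Distance covariance is invariant and 2-stable. It is not a function of means and covariances, since it is positive for uncorrelated dependent pairs. It is therefore not estimable, and neither is any equivariant 2-stable modification that distinguishes some law from its Gaussian counterpart.

For a robust measure, take an independent copy $(X',Y')$ and consider the spatial sign cross-covariance
$$E\left[\frac{X-X'}{\|X-X'\|}\otimes\frac{Y-Y'}{\|Y-Y'\|}\right].$$
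It is equivariant, is weakly continuous at laws with atomless marginals, and is not constant on these laws. Theorem 1 with $\kappa=0$ shows that it is not estimable.

### 5.2 One measurement per curve

For $p=q=1$, the lifted moments amount to the means, $E\|X\|^2$, $E\|Y\|^2$ and
$$C_{XY},\qquad \operatorname{cov}(\|X\|^2,Y),\qquad \operatorname{cov}(X,\|Y\|^2),\qquad \operatorname{cov}(\|X\|^2,\|Y\|^2).$$
The last three describe dependence through the amplitudes of the curves. They are all that a stable equivariant analysis can add to second-order information in this design.

The coefficient $\rho_1$ cannot be estimated when $p=1$, even without noise. It is 2-stable where $\sigma_1>\sigma_2$; set it to zero elsewhere. Let $Z_1,Z_2$ be independent standard normal variables and $Y=Z_1u_1$. The choices $X=Z_1u_1+Z_2u_2$ and $X=(Z_1+Z_2)u_1$ give the same lifted moments of degree at most 2, but $\rho_1$ equals $1$ and $2^{-1/2}$ respectively. Hence the repeated measurements assumed by Yang *et al.* (2011) are necessary.

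### 5.3 Rank correlation of singular components

Take $K=1$ in Theorem 4. Choose centered densities $h_0,h_1\in C_c^\infty(\mathbb R^2)$ with Kendall's tau close to $1$ and $-1$ respectively, where $h_0$ has positive covariance. Choose $\chi_{ij}\in C_c^\infty$ biorthogonal to the monomials $\zeta^i\xi^j$, $i\le p$, $j\le q$. Put $d_{ij}=\int\zeta^i\xi^j(h_0-h_1)$, so that $d_{00}=0$. With $\gamma_\lambda$ the $N(0,\lambda^2I)$ density, define
$$f_0=(1-\delta)h_0+\delta\gamma_\lambda,\qquad f_1=(1-\delta)\Big\{h_1+\sum_{i,j}d_{ij}\lambda^{-2-i-j}\chi_{ij}(\cdot/\lambda)\Big\}+\delta\gamma_\lambda .$$
The use of distant mass to adjust moments goes back to Bahadur and Savage (1956).

The sum in braces is $O(\lambda^{-1})\gamma_\lambda$. For small $\delta$ and then large $\lambda$, the densities satisfy the conditions of Theorem 4 and are close to $h_0,h_1$ in total variation. So, for any $p,q$, there are two models with identically distributed data in which Kendall's tau of $(\zeta_1,\xi_1)$ is arbitrarily close to $1$ and to $-1$.

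## 6. Concluding Remarks

For equivariant features that are continuous in mean square, second-order methods are complete when the number of measurements is bounded. Weaker continuity admits further lifted moments and nothing else.

Neither main hypothesis can be dropped. The feature
$$\iint\operatorname{cov}\{\arctan X(s),\arctan Y(t)\}^2\,ds\,dt$$
is weakly continuous, identifiable and nonconstant, so robust measures exist if one gives up (1). For $p\ge2$, consider the feature that reports the law of $X$ when $X$ lies in a one-dimensional subspace, and a fixed symbol otherwise. It is equivariant and identifiable, but it is not a function of lifted moments.

The results concern estimation over all smooth laws. More can be identified in submodels such as the Gaussian one, but Theorem 4 shows that Gaussianity of the singular components cannot in general be confirmed from the data. We have not treated unbounded numbers of measurements, times that depend on the curves, or optimal rates.

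## Appendix

We use the following assumptions.

(A1) Subjects are i.i.d. The design $(L,R,S,T)$, the errors and the pair $(X,Y)$ are mutually independent. The laws of the design and errors do not depend on $P$. Almost surely, $1\le L\le p$ and $1\le R\le q$.

(A2) A subject is complete with positive probability. Given completeness, the vector of times has a density bounded away from zero on $[0,1]^{p+q}$.

(A3) The errors are independent, identically distributed for each of the two processes, centered, and have finite fourth moments. The variance $\tau_X^2$ is known if $p=1$, and $\tau_Y^2$ is known if $q=1$.

Write $C^\infty=C^\infty[0,1]$, $\mathcal E_D=\operatorname{span}(u_1,\dots,u_D)$ and $\mathcal E=\bigcup_D\mathcal E_D$. Each basis function has the form
$$u_k(s)=\alpha_k\cos(\pi j_ks-\beta_k),\qquad|\alpha_k|\le\sqrt2, \tag{7}$$
where each nonnegative integer occurs at most twice among the $j_k$. Also $u_k\ne0$ almost everywhere.

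We identify a bounded symmetric $m$-linear form $B$ on $H$ with the polynomial $B(x)=B(x,\dots,x)$, and extend it to complex functions by multilinearity. Call $B$ *local* if $B(b_1,\dots,b_m)=0$ whenever the sets $\{b_i\ne0\}$ are disjoint. Call $x\in\mathcal E+i\mathcal E$ *null* if $\int x(s)^2ds=0$.

**Lemma 1.** *Let $m\ge1$. If $B\circ g$ is local for every $g\in\mathcal G$, then $B(x)=0$ for every null $x$.*

*Proof. Step 1: dividing by a coordinate.* Let $m\ge2$ and $\ell=\langle\cdot,u_k\rangle$. We show that if $B'$ has degree $m-1$ and the product $\ell B'$ is local, then $B'$ is local.

Take disjointly supported $b_1,\dots,b_{m-1}$. By splitting each into pieces and using multilinearity, we may assume that their supports have total measure less than 1. Suppose that $j$ of them have $\ell(b_i)\ne0$, and rescale these so that $\ell(b_i)=1$. In the unused part of $[0,1]$, choose $j+1$ more disjointly supported functions with $\ell=1$. This gives a family of $2j+1$ functions with $\ell=1$.

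For a $j$-element subset $A$ of the family, let $t(A)$ be the value of $B'$ at the members of $A$ together with those $b_i$ for which $\ell(b_i)=0$. Locality of $\ell B'$ gives $\sum_{A\subset A'}t(A)=0$ for each $(j+1)$-element subset $A'$. Expanding the squares shows that
$$\sum_{|A'|=j+1}\Big(\sum_{A\subset A'}t(A)\Big)^2=\sum_{|A''|=j-1}\Big(\sum_{A\supset A''}t(A)\Big)^2+\sum_At(A)^2 .$$
Hence $t=0$, and in particular $B'(b_1,\dots,b_{m-1})=0$. This is the nonsingularity of an inclusion matrix (Gottlieb, 1966).

*Step 2: reduction to invariant forms.* We use induction on $m$. A local linear form is zero, which settles $m=1$.

For $m\ge2$, the polynomial $B-B\circ\Gamma_k$ is odd in the $k$th coordinate, so it equals $\ell B'$ for a bounded form $B'$. For $g\in\mathcal G$, the form $(\ell B')\circ g=\pm\ell\,(B'\circ g)$ is local. By Step 1 and the induction hypothesis, $B'$ vanishes at null points. Since $\mathcal G$ preserves null points, it follows that $B(gx)=B(x)$ for all null $x$ and all $g\in\mathcal G$.

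Let $G$ multiply all basis coefficients by independent random signs, and put $\bar B=E(B\circ G)$. Each realization of $G$ is a strong limit of elements of $\mathcal G$, so $\bar B$ is local. It is invariant under every $\Gamma_k$. It agrees with $B$ at null points, because these have finitely many nonzero coefficients.

We may therefore assume that $B$ is invariant. Then $B(u_{k_1},\dots,u_{k_m})=0$ unless the indices can be matched in equal pairs.

*Step 3: removing the diagonals.* Fix a null $x$. Divide $[0,1]$ into $N$ equal intervals $I_c$ with midpoints $s_c$, and put $x_c=x1_{I_c}$. We use Möbius inversion over set partitions, as in Rota and Wallstrom (1997). By locality,
$$0=\sum_{c_1,\dots,c_m\ \rm distinct}B(x_{c_1},\dots,x_{c_m})=B(x)+\sum_\pi \mu_\pi\Sigma_\pi. \tag{8}$$
Here $\pi$ runs over the partitions of $\{1,\dots,m\}$ that have a block of size at least 2. The integers $\mu_\pi$ do not depend on $N$, and $\Sigma_\pi$ is the sum over the index tuples that are constant on the blocks of $\pi$.

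Summation over a singleton block produces the argument $x$. A block of size $j\ge2$ contributes a factor $\sum_c\|x_c\|^j=O(N^{1-j/2})$ to the bound on $|\Sigma_\pi|$. So $\Sigma_\pi\to0$ if some block has size at least 3. For the other partitions it suffices to prove that
$$\sup_{\|y_3\|,\dots,\|y_m\|\le1}\Big|\sum_cB(x_c,x_c,y_3,\dots,y_m)\Big|\to0. \tag{9}$$

Put
$$B_{kl}=B(u_k,u_l,y_3,\dots,y_m),\qquad W_{kl}=\sum_c\langle x_c,u_k\rangle\langle x_c,u_l\rangle,$$
so that the sum in (9) is $\sum_{k,l}B_{kl}W_{kl}$. The $B_{kk}$ are uniformly bounded. For $k\ne l$, expand the $y_i$ in the basis. Each of $k$ and $l$ must be matched with an index from one of the $y_i$. The Cauchy–Schwarz inequality for the remaining pairs gives
$$|B_{kl}|\le C\sum_{i\ne i'}|\langle y_i,u_k\rangle|\,|\langle y_{i'},u_l\rangle| .$$
Thus $\sum_{k\ne l}|B_{kl}|^2$ is uniformly bounded. Since
$$\sum_{k,l}|W_{kl}|^2=\sum_c\|x_c\|^4=O(N^{-1}),$$
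the off-diagonal terms contribute $O(N^{-1/2})$. It remains to show that $\sum_k|W_{kk}|\to0$.

*Step 4: the diagonal terms.* Replacing $x_c$ by $\tilde x_c=x(s_c)1_{I_c}$ changes $\sum_k|W_{kk}|$ by at most
$$\sum_c\|x_c-\tilde x_c\|\,\|x_c+\tilde x_c\|=O(N^{-1}).$$
By (7), $\int_{I_c}u_k=a_{j_k}u_k(s_c)$, where $a_0=1/N$ and $a_j=2\sin\{\pi j/(2N)\}/(\pi j)$. Put
$$\omega_j=N^{-1}\sum_cx(s_c)^2e^{2\pi ijs_c}.$$
After the replacement, the double angle formula gives
$$|W_{kk}|\le Na_j^2\,(|\omega_0|+|\omega_j|+|\omega_{-j}|),\qquad j=j_k .$$

The sequence $|\omega_j|$ has period $N$. By Parseval's identity, its sum of squares over a period is $N^{-1}\sum_c|x(s_c)|^4=O(1)$. Its sum over a period is therefore $O(N^{1/2})$. For integers $v\ge0$ and $vN\le j<(v+1)N$, we have $Na_j^2\le N^{-1}\max(1,v)^{-2}$. Summing over $v$ yields
$$\sum_k|W_{kk}|=O(|\omega_0|+N^{-1/2}).$$
Finally, $\omega_0\to\int x^2=0$. This proves (9), and (8) gives $B(x)=0$. ∎

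Let $\Lambda_p$ be the space of polynomials on $\mathcal E_D$ spanned by the products $\|x\|^{2a}w(x)$, where $w$ is a monomial of degree $b$ and $a+b\le p$. Write $\nabla_bf(x)=f(x+b)-f(x)$. The next lemma does not assume that $f$ is measurable.

**Lemma 2.** *Let $f:C^\infty\to\mathbb R$ satisfy $|f(x)|\le C(1+\|x\|)^\kappa$ and*
$$\nabla_{gb_0}\cdots\nabla_{gb_p}f=0 \tag{10}$$
*for all $g\in\mathcal G$ and all $b_0,\dots,b_p\in C^\infty$ with disjoint supports. Then, for every $D\ge3$, the restriction of $f$ to $\mathcal E_D$ belongs to $\Lambda_p$.*

*Proof. Step 1: $f$ is polynomial along $\mathcal E$.* Fix $k$ and $t\in\mathbb R$. Choose disjointly supported $b_0,\dots,b_{2p}\in C^\infty$ with $\langle b_i,u_k\rangle=t/2$, so that $b_i-\Gamma_kb_i=tu_k$. Then $\nabla_{b_i}-\nabla_{\Gamma_kb_i}$ is $\nabla_{tu_k}$ composed with a translation. In the expansion of
$$\prod_{i=0}^{2p}(\nabla_{b_i}-\nabla_{\Gamma_kb_i}),$$
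every term has at least $p+1$ factors of the first kind or at least $p+1$ of the second. By (10), $\nabla_{tu_k}^{2p+1}f=0$.

This is Fréchet's equation on each line parallel to $u_k$. Its locally bounded solutions on $\mathbb R$ are polynomials of degree at most $2p$. Indeed, a solution is such a polynomial on each set $t_0+\mathbb Qt$. Local boundedness gives these polynomials a common Lipschitz constant on any bounded interval. Any two points lie in one such set, so the solution is continuous, and hence a polynomial.

Lagrange interpolation in each coordinate now shows that $v\mapsto f(z+v)$ is a polynomial on $\mathcal E_D$ for every $z\in C^\infty$ and every $D$. The growth bound limits its total degree to $\kappa$.

*Step 2: passing to a continuous polynomial on $H$.* The homogeneous parts of $v\mapsto f(z+v)$ are fixed linear combinations of $f(z+jv)$, $j=0,\dots,\lfloor\kappa\rfloor$. They are thus bounded on the unit ball of $\mathcal E$. By polarization and density, there is a continuous polynomial $F(z,\cdot)$ on $H$ that agrees with $f$ on $z+\mathcal E$. It satisfies
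$$|F(z,x)|\le C(1+\|x\|)^\kappa\quad\text{for all }z\in C^\infty,\ x\in H.$$
With $c_i=gb_i$ as in (10), we have
$$\nabla_{(c_0,c_0)}\cdots\nabla_{(c_p,c_p)}F(z,x)=0, \tag{11}$$
first for $x\in z+\mathcal E$, and then for all $x$ by continuity.

Suppose that $\Psi(z,x)$ is polynomial in $x$, is bounded in $z$ for each $x$, and satisfies $\nabla_{(c,c)}\Psi=0$. Then
$$\Psi(z,x+jc)=\Psi(z-jc,x)$$
is a bounded polynomial in the integer $j$. It is therefore constant, so $\nabla_{(0,c)}\Psi=0$.

The difference operators commute and preserve this class of functions. We can thus replace each factor $\nabla_{(c_i,c_i)}$ in (11) by $\nabla_{(0,c_i)}$, one at a time. It follows that $F_0=F(0,\cdot)$ satisfies (10) on $H$.

*Step 3: identifying the polynomial.* Let $B$ be the derivative of order $p+1$ of $F_0$ at any point. Scaling the $b_i$ to zero in (10) gives $B(gb_0,\dots,gb_p)=0$. Disjointly supported elements of $H$ can be approximated by smooth functions with disjoint supports, so $B\circ g$ is local. By Lemma 1,
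$$\partial_v^{\,p+1}F_0=0\quad\text{for every null }v. \tag{12}$$

The solutions of (12) in finite dimensions are known in conformal geometry (see Branson *et al.*, 2006). We give a short derivation. Let $\mathcal H_b$ be the space of harmonic polynomials on $\mathcal E_D$ that are homogeneous of degree $b$. For $D\ge3$, the homogeneous polynomials of degree $j$ decompose as
$$\bigoplus_{2a+b=j}\|x\|^{2a}\mathcal H_b,$$
and the summands are inequivalent irreducible representations of the orthogonal group (Helgason, 1984, Introduction, §3).

The polynomial solutions of (12) on $\mathcal E_D$ form a graded, orthogonally invariant space. This space is therefore a sum of some of these summands. Suppose that it contains $\|x\|^{2a}\mathcal H_b$. In orthonormal coordinates put $w=x_1+ix_2$, and take $v=u_1-iu_2$, so that $\partial_v=2\,\partial/\partial w$. Then $(\partial/\partial w)^{p+1}$ annihilates
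$$(w\bar w+x_3^2+\dots+x_D^2)^a\,w^b,$$
which has degree $a+b$ in $w$. Hence $a+b\le p$. Since $f=F_0$ on $\mathcal E_D$, the lemma follows. ∎

**Proof of Theorem 1.** Let $\Lambda^\kappa$ be the set of polynomials of total degree at most $\kappa$ in $\Lambda_p\otimes\Lambda_q$, regarded as functions on $\mathcal E_D\times\mathcal E_D$.

*Step 1: invisible perturbations.* For $x,y\in C^\infty$ and disjointly supported $b_0,\dots,b_p\in C^\infty$, consider the signed measure
$$\nu=\sum_{J\subset\{0,\dots,p\}}(-1)^{|J|}\,\delta_{(x+\sum_{i\in J}b_i,\;y)}. \tag{13}$$
Any $p$ times miss the support of some $b_i$. When the curves are evaluated at these times, the terms for $J$ and $J\cup\{i\}$, $i\notin J$, cancel. So two laws that differ by a multiple of $\nu$ are related by $\approx$. The same holds for the analogous measure with $q+1$ functions added to $y$.

A *move* is a real multiple of $g\nu$, where $g\in\mathcal G$ and $\nu$ is of either type. If two laws in $\mathcal D$ differ by a move, their images under $g^{-1}$ are related by $\approx$. By identifiability and (1), $\theta$ has the same value at both laws.

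*Step 2: duality.* Let $\ell_1^\kappa$ be the Banach space of discrete signed measures on $C^\infty\times C^\infty$ with norm
$$\|\nu\|_\kappa=\int(1+\|x\|+\|y\|)^\kappa\,d|\nu| .$$
Its dual consists of the functions with $|f(x,y)|\le C(1+\|x\|+\|y\|)^\kappa$.

Suppose that such an $f$ annihilates all moves, and let $D\ge3$. By Lemma 2, $f(\cdot,y)\in\Lambda_p$ and $f(x,\cdot)\in\Lambda_q$ on $\mathcal E_D$. Expand $f(\cdot,y)$ in a basis of $\Lambda_p$. The coefficients are fixed linear combinations of finitely many values $f(x_i,y)$, so they belong to $\Lambda_q$. Together with the growth bound, this shows that the restriction of $f$ to $\mathcal E_D^2$ lies in $\Lambda^\kappa$.

Now let $P',Q'$ be finitely supported laws on $\mathcal E_D^2$ that agree on $\Lambda^\kappa$. By the Hahn–Banach theorem, $P'-Q'$ lies in the closed span of the moves. So, for any $\eta>0$,
$$P'-Q'=\nu_1+\dots+\nu_J+e,\qquad\|e\|_\kappa<\eta,$$
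where the $\nu_j$ are moves and $e$ is finitely supported with total mass zero.

*Step 3: a chain of probability laws.* Put $\Omega=\sum_j|\nu_j|$ and choose $\delta>0$ with $\delta\|\Omega\|_\kappa<\eta$. Define
$$P''=(P'+e^-+\delta\Omega)/Z,\qquad Q''=(Q'+e^++\delta\Omega)/Z,$$
where $Z$ is the common total mass of the numerators. Then $P''-Q''=Z^{-1}\sum_j\nu_j$, and every convex combination of $P''$ and $Q''$ dominates $\delta\Omega/Z$. For an integer $N\ge1/\delta$, the measures
$$Q''+\frac iN(P''-Q'')+\frac{\nu_1+\dots+\nu_j}{NZ},\qquad0\le i<N,\quad0\le j\le J,$$
are therefore laws in $\mathcal D$. In lexicographic order they lead from $Q''$ to $P''$, and consecutive laws coincide or differ by a move.

By Step 1, $\theta(P'')=\theta(Q'')$. As $\eta\to0$, we have $P''\to P'$ and $Q''\to Q'$ in $\ell_1^\kappa$, which implies $\kappa$-convergence.

*Step 4: general laws.* Let $\Pi$ be the projection onto $\mathcal E_{D-1}$. With an independent random sign $\varepsilon$, put
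$$X^D=\Pi X+\varepsilon\,\|X-\Pi X\|\,u_D .$$
Define $Y^D$ in the same way, with a second independent sign. Then $\|X^D\|=\|X\|$, and $(X^D,Y^D)\to(X,Y)$ in $r$th mean.

The space $\Lambda_p$ is spanned by the functions $\|x\|^{2a}w(\Pi x)\langle x,u_D\rangle^j$ with $w$ a monomial and $a+\deg w+j\le p$. Evaluate such a function at $X^D$ and average over $\varepsilon$. The result is zero for odd $j$, and for even $j$ it is
$$\|X\|^{2a}\,w(\Pi X)\,\big(\|X\|^2-\|\Pi X\|^2\big)^{j/2}.$$
This is a combination of terms $\|X\|^{2a'}w'(\Pi X)$ with $a'+\deg w'\le p$ and the same total degree. The same argument applies to $Y$. Hence the expectations of elements of $\Lambda^\kappa$ at $(X^D,Y^D)$ are determined by the lifted moments of $(X,Y)$ of degree at most $\kappa$. The laws $P^D,Q^D$ obtained from $P,Q$ thus agree on $\Lambda^\kappa$.

The mean of an integrable random vector in finite dimensions lies in the convex hull of its range. So any law can be replaced by a finitely supported law with the same integrals of finitely many given integrable functions. Apply this to $P^D$ and $Q^D$ with the following functions: a basis of $\Lambda^\kappa$, the function $(\|x\|+\|y\|)^\kappa$, and a growing initial segment of a convergence-determining sequence of bounded continuous functions. This gives pairs $P',Q'$ as in Step 2 that $\kappa$-converge to $P^D,Q^D$.

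A diagonal choice now yields laws $P_j,Q_j\in\mathcal D$ that $\kappa$-converge to $P,Q$ and satisfy $\theta(P_j)=\theta(Q_j)$. Stability at $P$ and $Q$ completes the proof. ∎

**Proof of Theorem 2.** Under (A1), laws related by $\approx$ give the same distribution of the data. Limits in probability are unique, so (i) implies (ii). Theorem 1 shows that (ii) implies (iii).

Assume (iii), and let $P\in\mathcal L$. We first show that
$$\|\hat M-M(P)\|=O_p(h). \tag{14}$$
If $p\ge2$, the terms averaged in $\hat\tau_X^2$ have conditional bias $O(h^2)$ and bounded conditional variance, given the times. By (A2), their number is at least a constant times $nh$ with probability tending to one. Thus $\hat\tau_X^2-\tau_X^2=O_p(h)$, and likewise for $Y$.

With the true variances in (4), the conditional mean given the times is the integrand of (3). This function is Lipschitz and the conditional variance is bounded, by (A3) and $\operatorname{pen}(P)<\infty$. Under these two conditions, the cubic partitioning estimate has integrated squared risk
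$$O\{h^2+(nh^{p+q})^{-1}\}=O(h^2)$$
with respect to the design law (Györfi *et al.*, 2002, Theorem 4.3). We apply this conditionally on the number of complete subjects, which is of order $n$ with probability tending to one. By (A2), the bound also holds for Lebesgue measure.

The estimate is a polynomial in the two variances, with coefficients that are $O_p(1)$ in $L_2$. Substituting the estimated variances therefore adds $O_p(h)$. Integrating out variables does not increase the $L_2$ norm, so (14) follows.

The map $M$ is continuous for $r$-convergence, by uniform integrability and $r\ge2(p+q)$. Fix an integer $k\ge\max\{1,\operatorname{pen}(P)\}$. The infimum of (5) is at most
$$(\log n)\|M(P)-\hat M\|+k=k+o_p(1).$$
Consequently $\operatorname{pen}(\hat P)\le k+2$ with probability tending to one, and $M(\hat P)\to M(P)$ in probability.

The set $\{\operatorname{pen}\le k+2\}$ is tight by the Arzelà–Ascoli theorem and has uniformly integrable $r$th moments. It is thus relatively compact in $\mathcal P$. If $Q_j$ lie in this set and $M(Q_j)\to M(P)$, then every limit point $Q$ satisfies $M(Q)=M(P)$, and so $\theta(Q)=\theta(P)$. Since $\kappa$-stability implies $r$-stability, $\theta(Q_j)\to\theta(P)$. Hence $\theta(\hat P)\to\theta(P)$ in probability. ∎

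**Proof of Theorem 3.** Suppose first that $\Delta$ is a function of the singular values, and hence of $C_{XY}$. The estimator
$$\hat C_{XY}=\hat M_{0101}-\hat M_{0100}\otimes\hat M_{0001}$$
does not involve the error variances. The preceding proof, with $C_{XY}$ in place of $M$ in (5), gives a consistent estimator of $\Delta$.

Conversely, suppose that a consistent estimator exists. Applying (6) to a linear isometry and to its adjoint shows that $\Delta$ is invariant under isometries of either curve. It is also invariant under shifts. By Theorem 1 with $\kappa=r$, it is a function of the lifted moments of order $(1,1)$.

Let $Z,Z'$ be independent $N(0,K)$ variables, independent of $(X,Y)$ and regarded as constant curves. With one measurement per curve, adding $(Z,Z')$ to the curves has the same effect on the data as adding $K$ to both error variances. Therefore
$$\Delta(X+Z,Y+Z')=\Delta(X,Y) \tag{15}$$
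on $\mathcal L$. Since $\mathcal L$ is dense, stability extends (15) to $\mathcal P$.

Now let $(X,Y)$ be centered, with $\|X\|^2\le K$ and $\|Y\|^2\le K$. Identify $H$ isometrically with $H\oplus\mathbb R^2$. With independent random signs, put
$$X_0=\big(X,\ \varepsilon_1\sqrt{K-\|X\|^2},\ 0\big),\qquad X_1=\big(X,\ \varepsilon_1\sqrt{K-\|X\|^2},\ \varepsilon_2\|X\|\big),\qquad X_2=(X+Z,0,0).$$
Define $Y_0,Y_1,Y_2$ in the same way, with new signs and with $Z'$.

Given $(X,Y)$, both $X_1$ and $X_2$ have mean $(X,0,0)$ and mean squared norm $K+\|X\|^2$. The corresponding statement holds for $Y_1$ and $Y_2$, and the two members of each pair are conditionally independent. So $(X_1,Y_1)$ and $(X_2,Y_2)$ have the same lifted moments. By (6) and (15),
$$\Delta(X,Y)\le\Delta(X_0,Y_0)\le\Delta(X_1,Y_1)=\Delta(X_2,Y_2)=\Delta(X,Y).$$
The lifted moments of $(X_0,Y_0)$ depend only on $K$ and $C_{XY}$. Taking a common $K$, we see that bounded pairs with the same cross-covariance have the same value of $\Delta$.

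Every trace class operator $C=\sum_ks_k\,v_k\otimes w_k$, written in singular form, is the cross-covariance of a centered pair whose squared norms equal the trace norm $\|C\|_1$. To see this, choose $k$ with probability $s_k/\|C\|_1$ and take $\varepsilon\|C\|_1^{1/2}(v_k,w_k)$.

Given any centered pair with law in $\mathcal P$, approximate it in $r$th mean by bounded centered pairs. Their cross-covariances $C_j$ converge to $C_{XY}$ in trace norm. Add to each an independent pair of the kind just described, with cross-covariance $C_{XY}-C_j$. The sums are bounded, have cross-covariance exactly $C_{XY}$, and still converge to $(X,Y)$. By stability, $\Delta$ depends only on $C_{XY}$ throughout $\mathcal P$.

Two cross-covariances with the same singular values can be made equal by isometries, so $\Delta=F(\sigma_1,\sigma_2,\dots)$. Contractions that are diagonal in the $\phi_k$ show that $F$ is nondecreasing.

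Finally, take independent standard normal $Z_k$ and
$$X=Y=\sum_k\sigma_k^{1/2}Z_ku_k .$$
Under the maximum rule, $\Delta$ equals $F(\sigma_1,0,0,\dots)$ at every partial sum. The partial sums converge in $r$th mean, so $F(\sigma_1,\sigma_2,\dots)=F(\sigma_1,0,0,\dots)$. ∎

**Proof of Theorem 4.** We perturb a density by derivatives that the observed projections cannot detect. Related constructions appear in work on the Cramér–Wold theorem (Bélisle *et al.*, 1997). Cui and Xu (2026) use moment-preserving perturbations for other latent variable models.

*Step 1: writing $f_1-f_0$ as a sum of derivatives.* Choose $\eta\in C_c^\infty(\mathbb R^{2K})$ with integral one and vanishing moments of orders $1,\dots,p+q$. A function in $C_c^\infty$ with integral zero is a sum of first derivatives of functions in $C_c^\infty$ (Bott and Tu, 1982, §4). Subtracting multiples of $\eta$ and applying this fact repeatedly gives
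$$f_1-f_0=\sum_{|\gamma|\le p+q}c_\gamma\,\partial^\gamma\eta+\sum_{|\gamma|=p+q+1}\partial^\gamma a_\gamma,\qquad a_\gamma\in C_c^\infty .$$
Integration against monomials shows that $c_\gamma$ is a nonzero multiple of the $\gamma$th moment of $f_1-f_0$. It vanishes when $\gamma=(\alpha,\beta)$ with $|\alpha|\le p$ and $|\beta|\le q$. So $f_1-f_0$ is a finite sum of terms
$$\partial_{\zeta_{k_0}}\cdots\partial_{\zeta_{k_p}}a\qquad\text{or}\qquad\partial_{\xi_{k_0}}\cdots\partial_{\xi_{k_q}}a,\qquad a\in C_c^\infty. \tag{16}$$

*Step 2: the residual processes.* Choose $K$ times at which the matrix of values of the $\phi_k$ is nonsingular. Near each time place $p+1$ narrow smooth bumps of integral one, all with disjoint supports. For $i=0,\dots,p$, linear combinations of the $i$th bumps give functions $b_{ki}$ with
$$\langle b_{ki},\phi_l\rangle=\delta_{kl}.$$
Functions with different $i$ have disjoint supports.

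On the span of the $\phi_k$ and the $b_{ki}$, use orthonormal coordinates $(\zeta,w)$, where $\zeta$ holds the coefficients of the $\phi_k$. The derivative in direction $b_{ki}$ is then $\partial_{\zeta_k}$ plus a derivative in $w$. Make the same construction for $Y$, with $q+1$ bumps per time and coordinates $(\xi,w')$.

Let $\varphi_\lambda(w,w')$ be the density proportional to
$$\exp\big[-\{1+(|w|^2+|w'|^2)/\lambda^2\}^{1/2}\big].$$
Its derivatives of order $j$ are bounded by $C_j\lambda^{-j}\varphi_\lambda$. Let $P_0$ have density $f_0\varphi_\lambda$. By the symmetry of $\varphi_\lambda$, this law is centered and has the required cross-covariance.

*Step 3: the perturbation.* Replace each term of the first type in (16) by
$$\partial_{b_{k_00}}\cdots\partial_{b_{k_pp}}(a\varphi_\lambda),$$
and treat the second type analogously. Let $\Phi$ be the sum of the new terms. Then
$$\Phi=(f_1-f_0)\varphi_\lambda+\Phi_\lambda,$$
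where every term of $\Phi_\lambda$ contains a derivative of $\varphi_\lambda$. Hence $\Phi_\lambda$ integrates to zero over $(w,w')$. It vanishes for $(\zeta,\xi)$ outside a fixed compact set, and it is bounded by $C\lambda^{-1}\varphi_\lambda$ for $\lambda\ge1$.

For large $\lambda$, the function
$$f_0\varphi_\lambda+\Phi=f_1\varphi_\lambda+\Phi_\lambda$$
is therefore the density of a law $P_1\in\mathcal L$, under which $(\zeta,\xi)$ has density $f_1$.

Fix $p$ times for $X$ and $q$ times for $Y$. Each term of $\Phi$ contains a derivative in a direction that vanishes at all the times for the relevant curve. Integration by parts in that direction shows that the term contributes nothing to the characteristic function of the evaluated curves. Thus $P_0\approx P_1$. By the Proposition, the two laws have the same means and cross-covariance, so $(\zeta,\xi)$ are the singular components under both. ∎
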